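# A Short Proof of Funnel Invariance and a Corrected Reach-Avoid-Stay Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the closed-form funnel controller of Das and Jagtap for fully actuated control-affine systems with locally Lipschitz dynamics. We give a short proof that, whenever the controller is defined, a trajectory starting in their adaptive funnel remains in it. One scalar sign argument handles both the singular adaptive law and the closed loop, and it yields an explicit margin. The reach-avoid-stay conclusion follows when the funnel expresses the task, a property the original proof uses without checking. Two examples show that the conclusion is false without some condition of this kind. We also prove it for one obstacle under explicit inequalities on the design parameters.

## I. Introduction

A reach-avoid-stay (RAS) specification asks a system to enter a target set without touching an unsafe set or leaving its state space. Symbolic methods [2] meet such specifications through finite abstractions, and control barrier functions [3] typically do so through online optimization. Funnel control [4] and prescribed performance control [5] instead use an explicit feedback to hold the state in a moving region.

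Das and Jagtap [1] extended this approach to obstacles. They push one funnel boundary past the obstacle with a circumvent function and move the opposite boundary by a singular adaptive law. Their main result [1, Theorem 4.3] asserts that the resulting controller meets the RAS specification. Its proof follows the scheme of [6], [7]: it augments the state, differentiates a logarithmic error transformation, derives an ultimate bound from a Lyapunov function, and inverts the transformation. The adaptive law requires a separate case analysis, similar to the one for the switched law in [7, Lemma 1].

Other invariance proofs use barrier functions [8] or allow star-shaped funnels [9]. The closest and shortest one we know is the threshold argument of funnel control, as presented in [10, Corollary 1]: the normalized error cannot grow once it exceeds a fixed level. We borrow this idea. The result in [10] concerns a different feedback and a ball-shaped funnel whose regularity and minimum width are assumed. In [1], the existence and regularity of the funnel are part of what must be proved.

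This paper reduces both parts of the proof to reading off a sign in a scalar identity, namely (9) for the adaptive law and (12) for the state. No result of [1] is used. The argument needs no augmented state, no dynamics or Lyapunov function for the transformed error, and no uniform lower bound on the funnel width.

One qualification is necessary. **Read literally, [1, Theorem 4.3] is false**, as Section VI shows. Its proof ends at funnel invariance, and the constructed funnel need not enforce the task. We prove the following.

- Invariance holds for every positive gain and every initial state in the funnel, provided the control law is defined (Theorem 4.2). This uses the coordinatewise form of the law. The form printed in [1] is singular inside the funnel, and we cover it for initial normalized errors of norm less than one.
- The full RAS conclusion holds if the funnel expresses the task in the sense of (2) (Theorem 4.2), or if explicit design inequalities hold (Corollary 5.1).

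## II. Preliminaries and Problem Formulation

### A. Notations

We write $\mathrm{col}(a_i)$ for the column vector with entries $a_i$, and $\|\cdot\|$ for the Euclidean norm. A function on $[0,\infty)$ is *regular* if it is bounded and has a bounded continuous derivative. For $\nu>0$, the smooth maximum
$$\overline{\max}(a,b)=\nu^{-1}\ln\big(\exp(\nu a)+\exp(\nu b)\big)$$
lies between $\max(a,b)$ and $\max(a,b)+\nu^{-1}\ln2$. Its partial derivatives lie in $(0,1)$, so it preserves regularity.

We use one external result, the existence and continuation theorem [11, Chapter II]. Let $F(t,y)$ be continuous, and locally Lipschitz in $y$, on a relatively open set $D\subset[0,\infty)\times\mathbb R^n$ containing $(0,y_0)$. Then $\dot y=F(t,y)$, $y(0)=y_0$, has a unique maximal solution on an interval $[0,\tau)$. If $\tau<\infty$, its graph is contained in no compact subset of $D$.

The threshold argument takes the following standard form.

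**Lemma 2.1.** *Let $h\in C^1[0,\tau)$ satisfy $h(0)\le c$, and let $\dot h\le0$ whenever $h>c$. Then $h\le c$ on $[0,\tau)$.*

*Proof.* The function $(\max\{h-c,0\})^2$ starts at zero and has a nonpositive derivative. ∎

### B. System Definition

The system is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m.\tag{1}$$

**Assumption 1.** On $\mathbb R^n$, the maps $f,g$ are locally Lipschitz and the matrix $gg^T$ is positive definite.

### C. Problem Formulation

Following [1, Remark 2.2], the state space is a box $\mathbf X=\prod_i[\underline X_i,\overline X_i]$. It contains a compact target $\mathbf T$ and a compact convex obstacle $\mathcal U$, whose $i$th projection is $\mathcal U_i=[\underline U_i,\overline U_i]$. As in [1, Theorem 4.3], one obstacle is considered.

**Problem 2.2.** Given $x(0)\in\mathbf X\setminus\mathcal U$, ensure the RAS specification: $x(t)\in\mathbf T$ for some $t\ge0$, and $x(t)\in\mathbf X\setminus\mathcal U$ for all $t\ge0$.

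A funnel is a family of open boxes $\Gamma(t)=\prod_i(\gamma_{i,L}(t),\gamma_{i,U}(t))$. It *expresses the task* if
$$\Gamma(t)\subset\mathbf T\ \text{ for some }t,\qquad \Gamma(t)\subset\mathbf X\setminus\mathcal U\ \text{ for all }t.\tag{2}$$
Later work on spatiotemporal tubes builds conditions of this kind into the definition of a tube [12, Definition 2.3].

## III. Reachability Funnel and Control Law

All constructions in this section and the next are those of [1]. Fix $\eta\in\mathrm{int}(\mathbf T\setminus\mathcal U)$, and put $\underline c_i=\eta_i-\underline X_i$ and $\overline c_i=\overline X_i-\eta_i$. For $l_i\ge0$ and $0<\rho_{i,\infty}<1$, define
$$\rho_i(t)=(1-\rho_{i,\infty})\exp(-l_it)+\rho_{i,\infty},\qquad
\rho_{i,L}=\eta_i-\underline c_i\rho_i,\qquad \rho_{i,U}=\eta_i+\overline c_i\rho_i.$$
The intervals $R_i(t)=[\rho_{i,L}(t),\rho_{i,U}(t)]$ are nested and start at $[\underline X_i,\overline X_i]$. Their interiors form the reachability funnel.

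For any funnel, let $s_i=\gamma_{i,U}+\gamma_{i,L}$ and $w_i=\gamma_{i,U}-\gamma_{i,L}$, and set
$$e_i=\frac{2x_i-s_i}{w_i},\qquad
\varepsilon_i=\ln\frac{1+e_i}{1-e_i}=2\,\mathrm{artanh}\,e_i,\qquad
\xi_i=\frac4{w_i(1-e_i^2)}.\tag{3}$$
When the widths $w_i$ are positive, $x\in\Gamma(t)$ means that $|e_i|<1$ for every $i$. The control law with gain $k>0$ is
$$u=-g^T(gg^T)^{-1}\,\mathrm{col}\big(k\xi_i\varepsilon_i-\tfrac12\dot w_ie_i\big),\tag{4}$$
and the closed loop is
$$\dot x_i=f_i(x)-k\xi_i\varepsilon_i+\tfrac12\dot w_ie_i.\tag{5}$$

**Remark 3.1.** The coordinatewise factor $\xi_i$ in (3) is the one specified by [1, (6) and Remark 4.7]. Equation (18) of [1] prints $1-\|e\|^2$ in place of $1-e_i^2$. For $n\ge2$, that variant is undefined at some points inside the funnel. We use (3), and treat the printed variant in Remark 4.3.

## IV. Guarantee for the Reach-Avoid-Stay Specification

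### A. Circumvent Function

One boundary of one coordinate is pushed past the obstacle. After permuting and reflecting coordinates, we may take it to be the lower boundary of $x_1$.

Fix a time window $[\underline t,\overline t]$ and constants $\delta t>0$, $\lambda>0$ and $\delta B\ge0$. Put $t_m=(\underline t+\overline t)/2$ and $r=(\overline t-\underline t)/2+\delta t$. (The formula for $r$ in [1] interchanges the endpoints. Ours is half the length of the activation interval stated there.) Define
$$\beta(t)=\underline X_1+(\overline U_1+\delta B-\underline X_1)\exp\left(\frac{-\lambda(t-t_m)^2}{r^2-(t-t_m)^2}\right)\tag{6}$$
for $|t-t_m|<r$, and $\beta(t)=\underline X_1$ otherwise. This bump is regular, and its maximum is $\beta(t_m)=\overline U_1+\delta B$.

In [1], the window runs from the first to the last time at which the *nominal trajectory* meets $\mathcal U$. This is the trajectory produced by (4) with the reachability funnel. The modified coordinate is the one that enters its projection of $\mathcal U$ first. Our proofs allow any window and any coordinate.

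### B. Adaptive Funnel

For $\mu,\kappa,\theta_o>0$, let $\psi=\rho_{1,U}-\beta-\mu$ and $\theta=\theta_o(1-\tanh\psi)$. This is the smoothed trigger adopted in [1, Section IV-B and Remark 4.6]. The adaptive law is
$$\dot\alpha=\frac{\theta}{\psi+\alpha}-\kappa\alpha,\qquad\alpha(0)=0,\tag{7}$$
which makes sense only if $\psi(0)\neq0$. The adaptive funnel has boundaries
$$\gamma_{1,L}=\overline{\max}(\rho_{1,L},\beta),\qquad\gamma_{1,U}=\rho_{1,U}+\alpha,\tag{8}$$
and $\gamma_{i,L}=\rho_{i,L}$, $\gamma_{i,U}=\rho_{i,U}$ for $i\ne1$.

**Lemma 4.1.** *If $\psi(0)\ne0$, then (7) has a unique solution on $[0,\infty)$, and all funnel boundaries are regular.*

*Proof.* On the maximal interval of existence, $\psi+\alpha$ never vanishes. Hence $z=|\psi+\alpha|$ satisfies
$$\dot z=\frac\theta z-\kappa z\pm(\dot\psi+\kappa\psi).\tag{9}$$
Since $\psi$ is regular, the last term is bounded and $\theta$ lies between two positive constants. So there are constants $0<z_-\le z(0)\le z_+$ such that $\dot z>0$ when $z<z_-$, and $\dot z<0$ when $z>z_+$. Lemma 2.1, applied to $-z$ and $z$, gives $z_-\le z\le z_+$. By continuation the solution is global, and $\alpha$ is bounded. By (7), so is $\dot\alpha$. ∎

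### C. Controller Analysis

We say that the control law *is defined* if $\psi(0)\ne0$ and $w_1(t)>0$ for all $t\ge0$. Otherwise (7) is singular at the start, or the funnel is empty at some time.

**Theorem 4.2.** *Let Assumption 1 hold, and suppose that the control law (3)–(4) for the funnel (8) is defined. For every $k>0$ and $x(0)\in\Gamma(0)$, the closed loop has a unique solution on $[0,\infty)$, and*
$$|e_i(t)|\le b_i:=\max\Big\{|e_i(0)|,\ \tanh\frac{C_i}{16k}\Big\}<1\tag{10}$$
*for all $i$ and $t\ge0$, where*
$$C_i=\sup_{t\ge0,\ x\in\Gamma(t)}w_i(t)\,|2f_i(x)-\dot s_i(t)|.\tag{11}$$
*In particular, $x(t)\in\Gamma(t)$ for all $t\ge0$. If the funnel expresses the task, the RAS specification holds.*

*Proof.* Each $C_i$ is finite, by Lemma 4.1 and the continuity of $f$. On $D=\{(t,x):x\in\Gamma(t)\}$, the right side of (5) is continuous, and locally Lipschitz in $x$. Let $[0,\tau)$ be the interval of the maximal solution.

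Differentiate $w_ie_i=2x_i-s_i$ and insert (5). The terms $\dot w_ie_i$ cancel, and multiplying by $w_i$ gives
$$w_i^2\,\dot e_i=w_i\big(2f_i(x)-\dot s_i\big)-\frac{16k\,\mathrm{artanh}\,e_i}{1-e_i^2}.\tag{12}$$
The first term on the right has modulus at most $C_i$. When $|e_i|>b_i$, the fraction has modulus greater than $C_i$ and the sign of $e_i$, so $e_i\dot e_i<0$. Lemma 2.1, applied to $e_i^2$, gives (10) on $[0,\tau)$.

If $\tau$ were finite, the graph would lie in the compact subset $\{0\le t\le\tau,\ |e_i|\le b_i\text{ for all }i\}$ of $D$. Hence $\tau=\infty$. The last assertion follows from (2). ∎

**Remark 4.3 (the printed variant).** Replace $1-e_i^2$ by $1-\|e\|^2$ in (3), and suppose that $\|e(0)\|<1$. Identity (12) holds on $\{\|e\|<1\}$ with the same replacement. Let $M$ bound $\|2f-\dot s\|$ on $D$, let $W$ bound all widths, and put $v=\mathrm{col}(e_i/w_i)$. Since $e_i\,\mathrm{artanh}\,e_i\ge e_i^2$ and $\|v\|\ge\|e\|/W$,
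$$e^T\dot e\le M\|v\|-\frac{16k\|v\|^2}{1-\|e\|^2}\le\|v\|\left(M-\frac{16k\|e\|}{W(1-\|e\|^2)}\right).$$
There is $b\in[\|e(0)\|,1)$ such that this is negative whenever $\|e\|>b$. Lemma 2.1 and continuation then give Theorem 4.2, with $\|e\|\le b$ in place of (10).

**Remark 4.4 (width and input).** Suppose that $\psi(0)>0$. Then $\psi+\alpha>0$, so $\exp(\kappa t)\alpha$ increases and $\alpha\ge0$. Thus $\gamma_{1,U}-\beta>\mu$ and $\gamma_{1,U}-\rho_{1,L}\ge\rho_{1,\infty}(\overline X_1-\underline X_1)$, which gives
$$w_1\ge w_*:=\min\{\mu,\ \rho_{1,\infty}(\overline X_1-\underline X_1)\}-\nu^{-1}\ln2.$$
The control law is therefore defined if $\psi(0)>0$ and $w_*>0$. Whenever $\inf_t w_1(t)>0$, the input (4) is bounded, by (10) and the continuity of $g^T(gg^T)^{-1}$.

**Remark 4.5.** The proof of Theorem 4.2 applies to any funnel with regular boundaries and positive widths. In particular, the nominal trajectory exists for all time and remains in the reachability funnel.

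## V. Extension to Explicit Design Conditions

The proof in [1] has no counterpart to this section. We derive the RAS specification from conditions on the parameters, without assuming (2). This matters because $\Gamma(0)$ is often almost all of $\mathbf X$, and then it meets the obstacle.

Put $d=\overline X_1-\overline U_1-\delta B-\mu$ and $q=\overline c_1(1-\rho_{1,\infty})$. For $i\ne1$, let $b_i'$ be the value of $b_i$ obtained by taking the supremum in (11) over all $x\in\mathbf X$. Let $V_i>0$ bound the modulus of the right side of (5) for $t\ge0$, $x\in\mathbf X$ and $|e_i|\le b_i'$. This speed bound is finite and does not depend on $\beta$ or $\alpha$.

**Corollary 5.1.** *Let Assumption 1 hold, let $k>0$ and $x(0)\in\Gamma(0)$, and suppose that:*

1. *$d>0$, $w_*>0$ and $2\theta_o\le dq\min\{l_1,\kappa\}$.*
2. *All $l_i$ are positive and $\mu\le\underline c_1$. The limit box $\prod_iR_i(\infty)$, with its upper end in the first coordinate raised by $\sqrt{2\theta_o/\kappa}$, lies in $\mathrm{int}\,\mathbf T$.*
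3. *$\beta\ge\overline U_1$ on an interval $[t_a,t_b]\subset[0,\infty)$, where $V_it_a\le\mathrm{dist}(x_i(0),\mathcal U_i)$ for some $i\ne1$, and $R_j(t_b)\cap\mathcal U_j=\emptyset$ for some $j\ne1$.*

*Then the control law (3)–(4) for the funnel (8) is defined, and it meets the RAS specification with a bounded input. Moreover, $x(t)\in\mathbf T$ for all large $t$.*

*Proof.* Since $\psi(0)\ge d>0$ and $w_*>0$, Remark 4.4 and Theorem 4.2 apply. Thus $\alpha\ge0$, the input is bounded, and $x(t)\in\Gamma(t)$ for all $t$.

**Stay.** Only the boundary $\gamma_{1,U}$ can carry the funnel outside $\mathbf X$, and it starts at $\overline X_1$. Write $E=\exp(-l_1t)$. Whenever $\gamma_{1,U}>\overline X_1$, we have $\psi+\alpha>d$ and $\alpha>q(1-E)$. As $\theta\le2\theta_o$,
$$\dot\gamma_{1,U}\le\frac{2\theta_o}d-q\big(l_1E+\kappa(1-E)\big)\le0.$$
Lemma 2.1 gives $\gamma_{1,U}\le\overline X_1$, so $\Gamma(t)\subset\mathbf X$.

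**Reach.** For $t\ge t_m+r$ we have $\psi\ge\underline c_1-\mu\ge0$. Then (7) gives $\frac{d}{dt}\alpha^2\le4\theta_o-2\kappa\alpha^2$, so $\limsup_{t\to\infty}\alpha\le\sqrt{2\theta_o/\kappa}$. By condition 2, $\Gamma(t)\subset\mathbf T$ for all large $t$.

**Avoid.** Since $\Gamma(t)\subset\mathbf X$, we have $b_i\le b_i'$ and hence $|\dot x_i|\le V_i$. So $x_i(t)\notin\mathcal U_i$ for $t<t_a$. On $[t_a,t_b]$, we have $x_1>\beta\ge\overline U_1$. For $t>t_b$, we have $x_j(t)\in R_j(t_b)$, which misses $\mathcal U_j$. ∎

**Remark 5.2 (meeting the conditions).** Suppose that $x(0)\in\mathrm{int}\,\mathbf X$, that $\overline U_1<\overline X_1$, and that $\eta_j\notin\mathcal U_j$ for some $j\ne1$. Take all $l_i>0$ and all $\rho_{i,\infty}$ small. Then the limit box lies in $\mathrm{int}\,\mathbf T$ and a suitable $t_b>0$ exists. The remaining conditions can be met, for any $f$ and $k$, in either of two cases.

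- If $x_1(0)>\overline U_1$, take $t_a=0$ and $0<\delta B<x_1(0)-\overline U_1$. Use any window, including that of [1], with $\delta t$ so large that $[0,t_b]\subset(t_m-r,t_m+r)$.
- If $x_i(0)\notin\mathcal U_i$ for some $i\ne1$, take $t_a>0$ small and $0<\delta B<\overline X_1-\overline U_1$. Use $[t_a,t_b]$ as the window, with $\delta t<t_a$.

In both cases $\beta(0)<x_1(0)$, and $\beta\to\overline U_1+\delta B$ uniformly on $[t_a,t_b]$ as $\lambda\to0$. Choosing $\lambda$, $\mu$, $1/\nu$ and $\theta_o$ small, in that order, gives conditions 1–3 and $x(0)\in\Gamma(0)$.

## VI. Counterexamples to the Unconditional Statement

Consider $\dot x=u$ in the plane, with
$$\mathbf X=[-8,8]^2,\qquad\mathbf T=[-1,1]^2,\qquad\mathcal U=[2,4]\times[-3,3],\qquad x(0)=(5,5).$$
The task is feasible: move straight to $(0,5)$ and then to the origin. Take $\eta=0$, $l_i=1$ and $\rho_{i,\infty}=1/16$.

For the nominal trajectory, the first term on the right of (12) vanishes. Both coordinates therefore equal a single function $y(t)>0$, which decreases strictly from $5$ to $0$. It enters $\mathcal U_1$ before $\mathcal U_2$. The rules of [1] thus select the first coordinate and the window $\{t:2\le y(t)\le3\}$, and they allow the lower boundary to be modified.

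Take $\delta t<\underline t$ and $\mu=\nu=1$. Then $\psi(0)=15$ and $w_*=1-\ln2>0$, so the control law is defined. Also
$$0<e_1(0)=\frac{10-\ln2}{16-\ln2}<\frac58=e_2(0).$$
Hence $x(0)\in\Gamma(0)$ and $\|e(0)\|<1$, and the stated hypotheses of [1, Theorem 4.3] hold.

**Example 6.1 (reach and avoid cannot both hold).** Use the same $k$ as for the nominal trajectory, and any $\delta B,\lambda,\kappa,\theta_o$. With (3), we have $x_2=y$. With the printed variant, $e_2$ stays positive and decays at least as fast, by scalar comparison. In both cases $x_2$ is positive and decreasing, with $x_2(t_m)\le3$. Invariance gives $x_1(t_m)>\beta(t_m)\ge4$.

Suppose that $x(t_1)\in\mathbf T$. Between $t_m$ and $t_1$, the coordinate $x_2$ stays in $(0,3]$ while $x_1$ crosses $[2,4]$. So the trajectory meets $\mathcal U$.

**Example 6.2 (the state leaves $\mathbf X$).** Use (3), and take $\theta_o$ so large that $\theta_o(1-\tanh15)/95>80\kappa$. Since $\psi\le15$, equation (7) bounds $\dot\alpha$ below by a positive constant while $\alpha\le80$. Hence $\alpha(t_1)>80$ for some $t_1$.

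The theorem in [1] allows any positive gain for a given funnel. Choose $k$ so large that (10) gives $|e_1|\le5/8$. Then
$$x_1(t_1)\ge\tfrac{13}{16}\gamma_{1,L}(t_1)+\tfrac3{16}\gamma_{1,U}(t_1)>\tfrac{13}{16}(-8)+\tfrac3{16}(80)=8.5,$$
so $x(t_1)\notin\mathbf X$.

## VII. Conclusion

The regularity of the adaptive funnel of [1], and its invariance whenever the control law is defined, follow from one threshold lemma applied to two scalar identities. Invariance alone does not give the RAS specification. It does so when the funnel expresses the task, or under the conditions of Corollary 5.1. These conditions are sufficient, and we do not claim that they are necessary.

## References

[1] R. Das and P. Jagtap, "Funnel-based control for reach-avoid-stay specifications," arXiv:2308.15803, 2023. All comments and numbering refer to the arXiv text.

[2] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

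[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Automatic Control*, vol. 62, no. 8, pp. 3861–3876, 2017.

[4] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM: Control, Optimisation and Calculus of Variations*, vol. 7, pp. 471–493, 2002.

[5] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Automatic Control*, vol. 53, no. 9, pp. 2090–2099, 2008.

[6] C. P. Bechlioulis and G. A. Rovithakis, "A low-complexity global approximation-free control scheme with prescribed performance for unknown pure feedback systems," *Automatica*, vol. 50, no. 4, pp. 1217–1226, 2014.

[7] F. Mehdifar, C. P. Bechlioulis, and D. V. Dimarogonas, "Funnel control under hard and soft output constraints (extended version)," arXiv:2208.02006, 2022.

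[8] R. Namerikawa, A. Wiltz, F. Mehdifar, T. Namerikawa, and D. V. Dimarogonas, "On the equivalence between prescribed performance control and control barrier functions," in *American Control Conference*, 2024.

[9] J. Kirchhoff, "On funnel control with star-shaped funnels," arXiv:2611.13824, 2026.

[10] L. Lanza, J. Köhler, D. Dennstädt, T. Berger, and K. Worthmann, "A model-free approach to control barrier functions using funnel control," arXiv:2505.17887, 2025.

[11] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.

[12] S. Upadhyay, R. Das, and P. Jagtap, "Smooth spatiotemporal tube synthesis for prescribed-time reach-avoid-stay control," arXiv:2510.11583, 2025.
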